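\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\pf}{\noindent\textit{Proof:}\quad}
\newcommand{\boX}{\hfill$\Box$}
\newcommand{\W}[1]{W_{\mathrm{#1}}}

\title{\LARGE\bf A Sharp Threshold for Certifying Robust Density Bounds\\ on Linear Dissipative Transport Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what can be certified about a transport network whose injections vary between known limits and whose compressors may react to them. We use the lumped model of Zlotnik, Misra, Vuffray and Chertkov, with unrestricted compression ratios. A policy is measured by the factor by which the admissible density bands must be widened to contain all of its trajectories. Let $R$ be the ratio of the widest band to the narrowest. When flux depends on density only through its gradient, the two extreme injection scenarios, solved separately, yield a monotone local feedback within a factor $1+R$ of the best policy, even one that is centralized and knows the future. For linear flux laws with constant injection limits and polynomially bounded data, this bound can be computed in polynomial time. Our main result is that, on the same class, approximation within any smaller factor is NP-hard. With equal bands the threshold is therefore exactly two. Examples show that all monotone policies can lose the full factor $1+R$, and that open-loop protocols can lose an unbounded factor. The hardness result extends to the Weymouth gas law. For that law we prove a weaker upper bound, which depends on the variation in time of the extreme trajectories.
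\end{abstract}

\section{Introduction}

The operator of a pipeline network must keep densities within limits while customers change their withdrawals without notice. If only an envelope for the withdrawals is known, a guarantee of safe operation has to cover a continuum of scenarios.

Monotonicity can reduce this continuum to two scenarios. Zlotnik, Misra, Vuffray and Chertkov \cite{zmvc} showed that densities in a lumped dissipative network increase with the injections. A compressor protocol that is feasible for both the largest and the smallest injections is then feasible for everything in between. They also identified local feedback laws that preserve this ordering. A steady-state counterpart appears in \cite{vmc}. The continuum model, time-dependent actuator laws and a monitoring policy are treated in \cite{mvz}. These results do not say how far the transient two-scenario guarantee can be from what unrestricted feedback achieves.

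Local control is known to lose nothing for some other objectives, such as throughput in dynamical flow networks \cite{cls}. Decentralized feedback that keeps a monotone system in an order interval is studied in \cite{mgw}. On the negative side, robust feasibility of stationary gas flows under balanced loads is coNP-hard \cite{thurauf}, and feasibility of two-stage gas flows is strongly NP-hard \cite{gps}. These two results rely on nonlinear friction, and they do not identify an approximation threshold.

Here we find such a threshold for the model of \cite{zmvc}. As in that work, compression ratios are unrestricted. We consider density limits only, and no operating cost. Let $R$ be the ratio of the widest to the narrowest density band. When flux depends on density only through its gradient, a short argument extends the two-scenario method to a local feedback that needs bands at most $1+R$ times as wide as any policy does. For linear laws with constant, polynomially bounded data, the bound is obtained from two linear programs. Our main theorem states that no polynomial-time method certifies a better factor on this class unless $\mathrm{P}=\mathrm{NP}$. The theorem applies whatever scenarios, policies or relaxations the method uses. Each single scenario is a convex problem here, so the difficulty comes entirely from adapting to the uncertainty.

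Section \ref{sec:model} sets out the dynamics and the classes of policies. Section \ref{sec:upper} constructs the local feedback. Section \ref{sec:static} converts a steady-state criterion into bounds on transient policies and gives two examples. Section \ref{sec:hard} proves the main theorem. Section \ref{sec:gas} treats the gas law, and Section \ref{sec:conc} concludes.

\section{Actuated Flows and Control Policies}\label{sec:model}

We consider a network whose pipes are cut into segments of length $\varepsilon$. Some segment ends carry an actuator. The density at an end attached to node $j$ is the nodal density $\rho_j$ if the end is unactuated. It is $\alpha\rho_j$ if the end is actuated, where the ratio $\alpha>0$ is a control.

We group the ends into \emph{ports}. The unactuated ends at a node form one port, and each actuated end forms a port by itself. Port $p$ has a density $r_p$, and its volume $\mathrm{vol}_p$ is $\varepsilon/2$ times its number of ends. The mass at node $j$ is $m_j=\sum_{p\text{ at }j}\mathrm{vol}_p\,r_p$, which we write as $m=Cr$. Choosing the ratios at $j$ amounts to dividing $m_j$ among the ports of $j$.

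For an end $e$, let $r_e$ be the density of its port and let $e'$ be the opposite end. With injections $q_j$, the dynamics are
\begin{equation}\label{eq:dyn}
\dot m_j=q_j+\sum_{e\text{ at }j}F_e(t,r_e,r_{e'}),\qquad m(0)=m^0 .
\end{equation}
The inflow $F_e(t,u,u')=-F_{e'}(t,u',u)$ is continuous, nonincreasing in $u$ and nondecreasing in $u'$. A \emph{gradient law} has the form $F_e=f_e(t,(u'-u)/\varepsilon)$. It is \emph{linear} if $f_e(t,v)=\kappa v$, where $\kappa>0$ is the conductance of the pipe. For gradient laws, \eqref{eq:dyn} is exactly the nodal system of \cite{zmvc}, written in terms of mass.

An instance also specifies a horizon $T$, bounded measurable limits $\underline q\le\overline q$ on $[0,T]$, and a band $[\rho^\circ_p-w_p,\rho^\circ_p+w_p]$ for every port. Thus both sides of each compressor are constrained. We put
\[
R=\max_p w_p\big/\min_p w_p .
\]

\begin{df}[Trajectories and width]
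A \emph{scenario} is a measurable $q$ with $\underline q\le q\le\overline q$. A \emph{trajectory} for $q$ is a bounded measurable $r$ such that $m=Cr$ is absolutely continuous and satisfies \eqref{eq:dyn}. Its \emph{width} is $\sup_{t,p}|r_p(t)-\rho^\circ_p|/w_p$.
\end{df}

The density limits hold precisely when the width is at most one. A gradient law is unaffected by adding a constant to all densities, so we impose no sign condition on $r$. The ratios are positive whenever the bands under discussion lie above zero.

\begin{df}[Policies]
A \emph{policy} assigns a trajectory to each scenario, and its width is the supremum of their widths. It is \emph{causal} if scenarios that agree up to time $t$ receive trajectories that agree up to time $t$. It is \emph{monotone} if, in addition, ordered scenarios receive ordered trajectories. It is \emph{local} if it is generated by a law $r_p=\psi_p(t,m_j)$ for the ports $p$ at each node $j$, with $\sum_{p\text{ at }j}\mathrm{vol}_p\,\psi_p(t,m_j)=m_j$. Here $\psi_p$ is locally bounded, measurable in $t$, and continuous and nondecreasing in $m_j$. The policy is \emph{open-loop} if the ratios depend on time only.
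\end{df}

Local laws are the time-dependent form of the monotonicity-preserving feedback of \cite{zmvc}; compare \cite{mvz}. We denote the infimal widths in the five classes by $\W{any}$, $\W{cau}$, $\W{mon}$, $\W{loc}$ and $\W{open}$. We let $\W{ext}$ be the larger of the infimal widths for the two single scenarios $\underline q$ and $\overline q$.

We use a standard $\ell_1$-contraction principle (see, e.g., \cite{cls}).

\begin{lem}[Comparison]\label{lem:comp}
Let $m$ and $\tilde m$ solve the differential equation in \eqref{eq:dyn} under the same local law, with integrable injections $q$ and $\tilde q$. Then, almost everywhere,
\[
\tfrac{d}{dt}\|(m-\tilde m)^+\|_1\le\|(q-\tilde q)^+\|_1 .
\]
\end{lem}

\pf For almost every $t$, the left side is the sum of $\dot m_j-\dot{\tilde m}_j$ over $U=\{j:m_j>\tilde m_j\}$. Segments inside $U$ cancel. If $e$ is in $U$ and $e'$ is not, then $r_e\ge\tilde r_e$ and $r_{e'}\le\tilde r_{e'}$, so the contribution of $e$ is nonpositive. \boX

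A constant function solves the equation for some bounded injection, and comparison with it excludes blow-up. Hence a local law has a unique solution on $[0,T]$ and defines a monotone policy. Open-loop ratios define a local law, so
\[
\W{ext}\le\W{any}\le\W{cau}\le\W{mon}\le\W{loc}\le\W{open}.
\]
The robust formulation of \cite{zmvc} concerns $\W{open}$.

\section{Local Feedback from Two Scenarios}\label{sec:upper}

If the extreme scenarios are given separate controls, their trajectories need not be ordered. We move them apart until they are, and then interpolate. Interpolating feedback on an order interval is used in \cite{mgw}.

\begin{thm}[Two-Scenario Feedback]\label{thm:upper}
For gradient laws, $\W{loc}\le(1+R)\W{ext}$.
\end{thm}

\pf Let $W>\W{ext}$, and take trajectories $x$ for $\overline q$ and $y$ for $\underline q$ of width less than $W$. Put $s=W\max_pw_p$, $\overline r=x+s$ and $\underline r=y-s$. Then $\overline r-\underline r$ is bounded below by a positive constant, so
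\begin{equation}\label{eq:law}
r_p=\underline r_p+\theta_j(\overline r_p-\underline r_p),\qquad
\theta_j=\frac{m_j-(C\underline r)_j}{(C\overline r-C\underline r)_j}
\end{equation}
is a local law. The shifts change no flux. Therefore $C\overline r$ and $C\underline r$ are closed-loop solutions for $\overline q$ and $\underline q$, and they start above and below $m^0$. By Lemma \ref{lem:comp}, $0\le\theta_j\le1$ in every scenario. Thus $|r_p-\rho^\circ_p|\le Ww_p+s\le(1+R)Ww_p$. \boX

\begin{rem}
Under \eqref{eq:law}, each discharge density is an increasing affine function of the nodal density. The density increase across a compressor is a convex combination of its values in $x$ and $y$. Any interval constraint on that increase, such as $\alpha\ge1$, is therefore inherited from $x$ and $y$.
\end{rem}

A \emph{linear instance} has linear laws, constant limits $\underline q,\overline q$, and rational data. Its \emph{size} $S$ is the largest of its encoding length, the absolute values of its data, and the reciprocals of $\varepsilon$ and the $w_p$.

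\begin{prop}[Computation]\label{prop:lp}
For linear instances, $\W{ext}$ can be computed with additive error $\delta$ in time polynomial in $S$ and $1/\delta$.
\end{prop}

\pf Write \eqref{eq:dyn} as $\dot m=q-Lr$ and fix $q\in\{\underline q,\overline q\}$. Let $J$ spread each nodal mass over the ports of its node at equal density, so that $CJ$ is the identity. For any bounded measurable reference $\tilde r$, the \emph{tracking law}
\begin{equation}\label{eq:track}
r=\tilde r+J(m-C\tilde r)
\end{equation}
is local. Taking $\tilde r=\rho^\circ$ and comparing with the constant $m^0$ gives a trajectory of width less than some $W_0=\mathrm{poly}(S)$. All profiles of width at most $W_0$ satisfy $\|q-Lr\|_\infty\le b$ for some $b=\mathrm{poly}(S)$.

Divide $[0,T]$ into steps of length $\Delta$. Minimize $W\le W_0$ over vectors $r^k$ such that $|r^k-\rho^\circ|\le Ww$ and
\[
\Big\|Cr^k-m^0-\Delta\sum_{l\le k}(q-Lr^l)\Big\|_\infty\le b\Delta .
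\]
This is a linear program. The step averages of any trajectory of width $W\le W_0$ are feasible, so its value is at most the infimal width.

Conversely, let $\tilde r$ be the step function of an optimal solution, and put $\tilde m(t)=m^0+\int_0^t(q-L\tilde r)$. Then $\|\tilde m-C\tilde r\|_\infty\le2b\Delta$. Moreover, $\tilde m$ is a solution under \eqref{eq:track} with injection $q+LJ(\tilde m-C\tilde r)$. By Lemma \ref{lem:comp}, the trajectory that \eqref{eq:track} produces for $q$ is within $\mathrm{poly}(S)\Delta$ of $\tilde r$. It suffices to take $\Delta\le\delta/\mathrm{poly}(S)$. \boX

\section{A Steady-State Criterion for Transient Policies}\label{sec:static}

Our examples are designed in steady state. We then add enough storage to absorb transients, but not enough to absorb a sustained imbalance except at one node.

\begin{df}[Core]
A \emph{core} is a network $(\mathcal V,\mathcal E)$ of unit-length pipes with linear laws. It has a distinguished node $g$, half-widths $w_p\in[1,R]$, and amplitudes $d_j\ge0$ with $d_g=0$.
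\end{df}

For port densities $\xi$, let $(A\xi)_j$ be the steady outflow from $j$. This is the sum of $\kappa(\xi_e-\xi_{e'})$ over the pipe ends $e$ at $j$. For $h\in\mathbb R^{\mathcal V}$ and a port $p$ at $j$, it follows that $(A^{\top}h)_p$ is the sum of $\kappa(h_j-h_k)$ over the pipes $jk$ that meet $p$. Define
\[
N(h)=\sum_pw_p|(A^{\top}h)_p|,\qquad D(h)=\sum_jd_j|h_j| .
\]

\begin{df}[Buffered instance]
Let $T$ be a positive integer and $\Lambda=\lceil2\sum_jd_j+R|\mathcal E|\rceil$. A \emph{buffer} is a unit pipe of conductance one, actuated at its inlet and closed at its far end. Attach $2\Lambda$ buffers to each core node $j\ne g$, and $2\Lambda T$ buffers to $g$. Cut every pipe into $1/\varepsilon$ segments. New ports have half-width $R$ and new nodes have no injection. Set $\overline q=d$ and $\underline q=-d$, take the same center $\rho^\circ$ at all ports, and let $m^0=C\rho^\circ$.
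\end{df}

\begin{lem}[Transfer]\label{lem:transfer}
Put $\Lambda'=3R\Lambda|\mathcal V|$. The following hold for all positive integers $T$ and $1/\varepsilon$.

(a) Let $r$ be a trajectory of width $W$ for a constant scenario $q$, and let $\bar\xi$ be the time average of $r-\rho^\circ$ on the core ports. If $h_g=0$, then
\[
|\langle h,q\rangle-\langle A^{\top}h,\bar\xi\rangle|\le\Lambda'W\|h\|_\infty/T .
\]
In particular, $D(h)\le\W{any}\big(N(h)+\Lambda'\|h\|_\infty/T\big)$.

(b) If $D(h)\le N(h)$ for all $h$ with $h_g=0$, then $\W{cau}\le1$.
\end{lem}

\pf We may take $\rho^\circ=0$. Extend any $h\in\mathbb R^{\mathcal V}$ linearly along core pipes and as a constant along buffers. Multiply \eqref{eq:dyn} by $h$ and sum over all nodes. Buffer segments contribute nothing, and the terms along each core pipe telescope. If $\xi(t)$ denotes the densities at the core ports, we obtain
\begin{equation}\label{eq:id}
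\tfrac{d}{dt}\langle h,m\rangle=\langle h,q-A\xi\rangle .
\end{equation}

(a) Integrate \eqref{eq:id} over $[0,T]$. Since $h_g=0$, the extension of $h$ is supported on pipes of total length at most $|\mathcal E|+2\Lambda|\mathcal V|\le3\Lambda|\mathcal V|$. Together with $|r|\le RW$, this gives the first claim. For the second, take $q_j=d_j\operatorname{sgn}h_j$.

(b) With coordinate $g$ deleted, $N$ is the support function of $\{A\xi:|\xi|\le w\}$ and $D$ is that of the box $|q|\le d$. So each $q$ in the box has a profile $\xi^*(q)$ with $|\xi^*(q)|\le w$ and $A\xi^*(q)=q$ off $g$. We make $\xi^*$ continuous by choosing it at the vertices and interpolating multilinearly. Given a scenario, prescribe at the core ports
\[
\xi(t)=\int_{(t-1)^+}^{t}\xi^*(q(t'))\,dt' .
\]
Then $\xi(0)=0$, $|\xi|\le w$ and $|\dot\xi|\le2R$. The interior of each core pipe follows the discrete heat equation with these boundary values. The maximum principle, applied to the solution and to its time differences, gives $|r|\le R$ and $|\dot r|\le2R$ there.

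Let $P_j(t)$ be the mass in the core pipes, weighted by the extension of the indicator of $j$. Then $|P_j|\le R|\mathcal E|/2$ and $|\dot P_j|\le R|\mathcal E|$. Define
\[
B_j(t)=\int_0^t(q-A\xi)_j\,dt'-P_j(t),
\]
and feed an equal share of $\dot B_j$ into each buffer at $j$. The balance \eqref{eq:dyn} holds at all nodes outside $\mathcal V$ by construction. Given this, the balance at $j\in\mathcal V$ is equivalent to \eqref{eq:id} for the indicator of $j$, which holds by the definition of $B_j$. We have thus defined a causal policy, and it remains to bound the buffer densities.

For $j\ne g$, the integrand in $B_j$ is at most $2d_j$ in absolute value. Its integral equals $\int_{(t-1)^+}^t(1-t+t')q_j(t')\,dt'$, which is at most $d_j$ in absolute value. For $j=g$, the integrand is bounded by $\sum_jd_j$, because the entries of $A\xi$ sum to zero. Hence $|\dot B_j|\le\Lambda$ for all $j$, $|B_j|\le\Lambda$ for $j\ne g$, and $|B_g|\le\Lambda T$. Each buffer therefore has inflow and mean density in $[-\frac12,\frac12]$.

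In one buffer, let $\varphi_0$ be the inflow, let $\varphi_1,\dots,\varphi_{1/\varepsilon}$ be the segment fluxes, and put $\varphi_{1/\varepsilon+1}=0$. The segment fluxes start at zero, and each derivative $\dot\varphi_i$ is a positive combination of $\varphi_{i-1}-\varphi_i$ and $\varphi_{i+1}-\varphi_i$. Thus $|\varphi_i|\le\frac12$. The density then varies by at most $\frac12$ along the buffer, so $|r|\le1\le R$ there. \boX

Two small cores show that Theorem \ref{thm:upper} is tight, and that it can improve on open-loop control by an unbounded factor.

\begin{prop}[Losses of Restricted Policies]\label{prop:ex}
(i) For each rational $R\ge1$ and each $\eta>0$, some linear instance with band ratio $R$ has $\W{cau}\le1$ and $\W{mon}\ge1+R-\eta$.

(ii) For each $n\ge1$, some linear instance with $R=1$ has $\W{loc}\le2$ and $\W{open}\ge n/2$.
\end{prop}

\pf In both parts, $z$ denotes the trajectory of a policy for $\overline q$ minus its trajectory for $\underline q$, and $\bar z$ is its time average.

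(i) The core is one pipe of conductance one from $j$ to $g$. It has half-width $1$ at $j$, half-width $R$ at $g$, and $d_j=1+R$. Then $N=D$, so $\W{cau}\le1$. A monotone policy of width $W$ has $\bar z_g\ge0$ and $\bar z_j\le2W$. Lemma \ref{lem:transfer}(a), with $h$ the indicator of $j$, gives $2(1+R)\le2W(1+\Lambda'/T)$. Now take $T$ large.

(ii) The core is a path $g=0,1,\dots,n$ with unit conductances and all ends actuated. Take $w\equiv1$, $d_n=2$, and all other amplitudes zero. Then $N(h)=2\sum_i|h_i-h_{i-1}|\ge D(h)$, so $\W{loc}\le2$ by Lemma \ref{lem:transfer}(b) and Theorem \ref{thm:upper}.

Let $\rho^\circ=5n^2$ and $T=n\Lambda'$, and consider an open-loop policy of width $W\le n$. The ratio of two port densities at a node is the same in both scenarios, and it differs from one by at most $2W/(\rho^\circ-W)\le1/(2n)$. Since $|z|\le2W\le2n$, the jump of $z$ across a node is at most one. For $h_i=i$, the quantity $\langle A^{\top}h,\bar z\rangle$ is the total drop of $\bar z$ along the pipes, so it is at most $4W+n$. Lemma \ref{lem:transfer}(a) gives $4n\le4W+n+2W$, that is, $W\ge n/2$. \boX

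\section{Optimality of the Factor $1+R$}\label{sec:hard}

Proposition \ref{prop:ex} leaves room for a better efficient certificate based on more scenarios or on non-monotone policies. Our main result rules this out.

\begin{thm}[Hardness Threshold]\label{thm:hard}
Fix a rational $R\ge1$ and $\eta\in(0,1)$. For linear instances with band ratio $R$, and of size polynomial in their encoding length, it is NP-hard to distinguish
\[
\W{any}\ge1+R-\eta\qquad\text{from}\qquad\W{cau}\le1 .
\]
For the networks constructed, the same alternative holds at every refinement $\varepsilon$ with $1/\varepsilon$ an integer.
\end{thm}

We use the following consequence of H\aa stad's theorem \cite{hastad}. Given a Boolean formula with exactly three literals per clause, it is NP-hard to distinguish the case in which it is satisfiable from the case in which every assignment violates at least $1/9$ of the clauses. In the second case we call the formula \emph{far from satisfiable}.

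The basic component is a fork of two pipes that share a port. If both arms carry flow in the same direction, compressors can offset the shared density and make use of its band. If the flows are opposite, no offset helps, and the factor $1+R$ is lost. A second part of the network can cancel opposite flows when the formula is far from satisfiable, but is almost useless against the scenario given by a satisfying assignment.

Several ingredients have precedents. The criterion $D\le N$ is a zonotope containment problem \cite{ksa}, here restricted to network matrices. The levels below are indexed as in the multilayered PCP of \cite{dgkr}, and we apply a norm inequality one coordinate at a time, as in tensor amplification \cite{bv}. The forks measure a quantity like the bipartiteness ratio of \cite{trevisan}. The recent hardness theorem for Min-UnCut \cite{uncut} is therefore related, although we do not use it.

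\subsection{An Inequality for Formulas}

Truth values are $\pm1$. Add a reference variable $0$, and give each clause four positions: position $0$ holds the reference variable, and positions $1,2,3$ hold the variables of the clause. A \emph{label} of a clause $c$ is a vector $a\in\{\pm1\}^4$ in which $a_0=1$ and $(a_1,a_2,a_3)$ is one of the seven patterns that satisfy $c$. Let $I$ be the set of pairs $\iota=(c,k)$ of a clause and a position. We write $c(\iota)$ for the clause, $v(\iota)$ for the variable in that position, and $a(\iota)=a_k$.

\begin{lem}\label{lem:base}
If the formula is far from satisfiable, then for all real numbers $y_v$ and $x_{c,a}$,
\begin{align*}
\sum_{\iota}|y_{v(\iota)}|\le{}&\frac{39}{40}\sum_{\iota}\sum_a|x_{c(\iota),a}|\\
&+2\sum_{\iota}\Big|y_{v(\iota)}-\sum_aa(\iota)x_{c(\iota),a}\Big| .
\end{align*}
\end{lem}

\pf Write the three sums as $Y$, $4X$ and $E$, and let $Y_c$, $4X_c$ and $E_c$ be the contributions of clause $c$. Thus $X_c=\sum_a|x_{c,a}|$. The triangle inequality gives
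\[
Y_c\le4X_c+E_c,\qquad Y_c-|y_0|\le3X_c+E_c .
\]
Choose $\sigma_v\in\{\pm1\}$ with $\sigma_vy_v=|y_v|$, and consider the assignment $v\mapsto\sigma_0\sigma_v$. If it violates $c$, then each label of $c$ agrees with it in position $0$ and disagrees in some other position. Hence $|\sum_k\sigma_{v(c,k)}a_k|\le2$ for every label $a$, and so $Y_c\le2X_c+E_c$. For such a clause,
\[
Y_c+|y_0|\le2Y_c\le4X_c+2E_c .
\]
If there are $\mu$ clauses, summation yields
\[
Y+\tfrac{\mu}{9}|y_0|\le4X+2E,\qquad Y-\mu|y_0|\le3X+E .
\]
Nine times the first inequality plus the second gives $10Y\le39X+19E$. \boX

\subsection{Construction of the Core}

Fix an integer $K\ge200$ with $(1+R)/(1+481R/K)\ge1+R-\eta$, and put $\lambda=13K$. For $1\le i\le K$, a \emph{word of level $i$} is a list of $i$ labeled clauses followed by $K-i$ variables. Each word $\omega$ has two nodes $\omega^+$ and $\omega^-$, called \emph{hubs}. The node $g$ is one further hub.

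For $\tau=(\iota_1,\dots,\iota_K)\in I^K$, let $\mathcal T_\tau$ be the complete $7$-ary tree of depth $K$ whose vertices at depth $i$ are the sequences $\mathbf a=(a^1,\dots,a^i)$, with $a^l$ a label of $c(\iota_l)$. For $i\ge1$, such a vertex has the sign $\chi=\prod_{l\le i}a^l(\iota_l)$ and the word
\[
\omega=\big((c(\iota_l),a^l)_{l\le i},\ (v(\iota_l))_{l>i}\big).
\]
The core contains three kinds of pipes.
\begin{enumerate}
\item \emph{Trees.} For each $\tau$ and each sign $\sigma$, take a new copy of $\mathcal T_\tau$ with unactuated pipes. Between depths $i-1$ and $i$ the conductance is $160\lambda^{K-i}$. The root is \emph{assigned} to $g$, and every other vertex is assigned to its hub $\omega^{\sigma\chi}$.
\item \emph{Forks.} For each $\tau$ and each vertex of $\mathcal T_\tau$ at depth $i\ge1$, with word $\omega$, take a new node assigned to $g$. Join it to $\omega^+$ and $\omega^-$ by pipes of conductance $\lambda^{K-i}$, actuated at the hubs only.
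\item \emph{Links.} Join each tree vertex and each fork node $j$ to its assigned hub by a pipe actuated at both ends. Its conductance $\kappa_j$ is the total conductance of the other pipes at $j$.
\end{enumerate}
The ports of fork pipes at hubs have half-width $1$, and all other ports have half-width $R$. The amplitude of a hub is $1+R$ times the total conductance of the fork pipes that end there. All other amplitudes vanish.

We use the buffered instance with $T=\lceil K\Lambda'\rceil$ and any fixed $\rho^\circ>R(1+R)$. Since $K$ is a constant, for $\varepsilon=1$ this instance has polynomial size and is constructed in polynomial time.

\subsection{Proof of Theorem \ref{thm:hard}}

Call $h$ \emph{reduced} if $h_g=0$ and each tree vertex and fork node has the value of its assigned hub. Suppose such a node $j$ differs from its hub by $\Delta$, and reset it to the hub value. This removes the link contribution $2R\kappa_j|\Delta|$ from $N$, and changes the other terms by at most $2R\kappa_j|\Delta|$ in total. It leaves $D$ unchanged. It therefore suffices to test $D\le N$ on reduced vectors.

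For a fork, let $\kappa$ be its conductance and let $h_\pm$ be the values at its two hubs. For reduced $h$ we have $D(h)=(1+R)\Phi$ and
\begin{equation}\label{eq:N}
N(h)=\Phi+R\sum_{\text{forks}}\kappa|h_++h_-|+R\,\Theta,
\end{equation}
where
\[
\Phi=\sum_{\text{forks}}\kappa(|h_+|+|h_-|),\qquad
\Theta=\sum_{\text{tree ports }p}|(A^{\top}h)_p| .
\]
On one tree, write the value at a vertex $\mathbf a$ of depth $i$ as $\lambda^i\zeta(\mathbf a)$, so that $\zeta$ vanishes at the root. Denote the parent by $\mathbf a^-$ and the children by $\mathbf ab$. At the tree port of $\mathbf a$,
\begin{equation}\label{eq:lap}
\frac{(A^{\top}h)_{\mathbf a}}{160\lambda^K}
=\zeta(\mathbf a)-\frac{\zeta(\mathbf a^-)}{\lambda}
+\sum_b\Big(\frac{\zeta(\mathbf a)}{\lambda}-\zeta(\mathbf ab)\Big).
\end{equation}
The parent term is absent at the root, and the sum is empty at a leaf.

\emph{Satisfiable formulas.} Let $z$ be a satisfying assignment with $z_0=1$. If every clause in a word $\omega$ carries the label induced by $z$, let $\nu(\omega)$ be the product of $z_v$ over the variable entries of $\omega$. Otherwise let $\nu(\omega)=0$. Define a reduced $h$ by $h(\omega^\pm)=\pm\lambda^i\nu(\omega)$ at level $i$.

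On the tree $(\tau,\sigma)$, the function $\zeta$ vanishes off a single path from the root to a leaf. On that path, apart from the root, it has the constant value $\sigma\prod_{l=1}^Kz_{v(\iota_l)}$. The absolute value of \eqref{eq:lap} is at most $1$ at the root and at the leaf of the path. It is at most $7/\lambda$ at each of the other $K-1$ path vertices, and $1/\lambda$ at each of their six children off the path. It is zero elsewhere. The total is at most $2+13K/\lambda=3$, so $\Theta\le960\lambda^K|I|^K$.

For each $\tau$, exactly $K$ forks have nonzero values, and each contributes $2\lambda^K$ to $\Phi$. Thus $\Phi=2K\lambda^K|I|^K$ and $\Theta\le480\Phi/K$. Also $h_++h_-=0$ on every fork, and $\|h\|_\infty=\lambda^K\le\Phi$. Lemma \ref{lem:transfer}(a) and \eqref{eq:N} give
\[
(1+R)\Phi\le\W{any}\Big(1+\frac{480R}{K}+\frac1K\Big)\Phi .
\]
By the choice of $K$, we obtain $\W{any}\ge1+R-\eta$.

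\emph{Formulas far from satisfiable.} Let $h$ be any reduced vector. For a word of level $i$, put
\[
\nu(\omega)=\tfrac12\lambda^{-i}\big(h(\omega^+)-h(\omega^-)\big).
\]
On $\mathcal T_\tau$ define $\zeta_\tau(\mathbf a)=\chi\nu(\omega)$, with value zero at the root. Then $\lambda^i\zeta_\tau$ is half the difference between the values of $h$ on the two copies of $\mathcal T_\tau$. Summing over all $\tau$ and all vertices of depth $i$, define
\[
Z_i=\sum|\zeta_\tau(\mathbf a)|,\qquad
E_i=\sum\Big|\zeta_\tau(\mathbf a)-\sum_b\zeta_\tau(\mathbf ab)\Big|,
\]
and let $Z=\sum_{i=1}^KZ_i$. Subtract \eqref{eq:lap} for the two copies and use the triangle inequality. Since a vertex has at most seven children,
\begin{equation}\label{eq:err}
\sum_{i=1}^KE_i\le\frac{\Theta}{320\lambda^K}+\frac{14Z}{\lambda}.
\end{equation}

Now let $1\le i<K$. Fix $\iota_l$ for all $l\ne i+1$, and fix $\mathbf a=(a^1,\dots,a^i)$. This determines $\chi$, and every entry of the word except entry $i+1$. Let $y_v$ be the value of $\chi\nu$ when that entry is the variable $v$. Let $x_{c,b}$ be its value when that entry is the labeled clause $(c,b)$. For $\iota_{i+1}=\iota$ we then have
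\[
\zeta_\tau(\mathbf a)=y_{v(\iota)},\qquad
\zeta_\tau(\mathbf ab)=b(\iota)\,x_{c(\iota),b}.
\]
Apply Lemma \ref{lem:base} and sum over the fixed data to obtain
\[
Z_i\le\tfrac{39}{40}Z_{i+1}+2E_i .
\]
Adding these inequalities to $Z_K=E_K$ gives $Z\le80\sum_{i=1}^KE_i$. Because $80\cdot14/\lambda\le\frac12$, inequality \eqref{eq:err} now yields $Z\le\Theta/(2\lambda^K)$. Consequently
\[
\sum_{\text{forks}}\kappa|h_+-h_-|=2\lambda^KZ\le\Theta .
\]
Substitute this in \eqref{eq:N} and use $|h_++h_-|+|h_+-h_-|\ge|h_+|+|h_-|$. The result is $N(h)\ge(1+R)\Phi=D(h)$, so $\W{cau}\le1$ by Lemma \ref{lem:transfer}(b). Lemma \ref{lem:transfer} holds at every refinement, and hence so do both conclusions. \boX

\begin{cor}[Limits of Certification]\label{cor:cert}
Consider the instances of Theorem \ref{thm:hard}. Both $\W{cau}$ and $\W{any}$ can be approximated in polynomial time within the factor $1+R$, up to any inverse-polynomial additive error. Neither can be so approximated within a smaller constant factor unless $\mathrm{P}=\mathrm{NP}$. Moreover, unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-length, polynomial-time checkable certificates proves $\W{any}<1+R-\eta$ for all instances with $\W{cau}\le1$.
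\end{cor}

\pf Both widths lie between $\W{ext}$ and $(1+R)\W{ext}$, so Proposition \ref{prop:lp} gives the first claim. The second follows from Theorem \ref{thm:hard}. A certificate system as in the third, composed with our reduction and that of \cite{hastad}, would place unsatisfiability in $\mathrm{NP}$. \boX

The corollary limits the guarantees that can be computed or certified. It does not exclude a policy that performs well without a guarantee.

\section{Application to Gas Pipeline Networks}\label{sec:gas}

For friction-dominated flow of an ideal gas we use the Weymouth law
\[
F_e=\beta\,\Gamma\big((r_{e'}^2-r_e^2)/\varepsilon\big),\qquad
\Gamma(v)=\operatorname{sgn}(v)\sqrt{|v|},
\]
with a constant $\beta>0$ for each pipe, and with $r^2$ read as $r|r|$ if $r<0$. This flux conserves mass. It differs from the scheme of \cite{zmvc}, which evaluates the density argument separately at the two ends of a segment. In this section bands are expressed in squared density, so the width is $\sup_{t,p}|r_p^2-\pi_p^\circ|/w_p$ for given centers $\pi^\circ_p$.

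\subsection{The Lower Bound Persists}

\begin{cor}[Hardness for the Gas Law]
For fixed rational $R\ge1$ and $\eta\in(0,1)$, it is NP-hard to distinguish $\W{any}\ge1+R-\eta$ from $\W{cau}\le1$ under the Weymouth law with band ratio $R$ and $\varepsilon=1$.
\end{cor}

\pf Take the linear instance of Theorem \ref{thm:hard} for $\eta/2$, with $\varepsilon=1$ and size $S$, and translate its center to zero. The graph formed by its ports and pipes is a forest. So there are values $\ell_p\in\{0,1\}$ that differ across every pipe. For a small rational $\delta>0$, put $M=2/\delta^2$, $\beta=\kappa\delta$ and $m^0=C(M+\ell)$. Take centers $\pi_p^\circ=M^2+2M\ell_p$ and half-widths $2M\delta w_p$.

Write $r_p^2=\pi_p^\circ+2M\delta u_p$, so that the width of $r$ equals that of $u$ in the linear instance. For $u$ bounded by a constant,
\begin{align*}
r_p&=M+\ell_p+\delta u_p+O(\delta^2),\\
F_e&=2\kappa(\ell_{e'}-\ell_e)+\kappa\delta(u_{e'}-u_e)+O(\kappa\delta^2).
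\end{align*}
Let the injection limits be $q^\circ\pm\delta d$, where $q^\circ$ cancels the terms $2\kappa(\ell_{e'}-\ell_e)$ at every node.

If a gas trajectory has width at most $1+R$, then $u$ satisfies the integrated linear dynamics with error $\mathrm{poly}(S)\delta$. The proof of Lemma \ref{lem:transfer}(a) uses only the integrated dynamics. A satisfiable formula therefore gives $\W{any}\ge1+R-\eta/2-\mathrm{poly}(S)\delta$.

If the formula is far from satisfiable, let $\tilde u$ be the trajectory of the causal policy in Lemma \ref{lem:transfer}(b). Use \eqref{eq:track} with $\tilde r=M+\ell+\delta\tilde u$. Then $C\tilde r$ solves the gas dynamics with an injection error $\mathrm{poly}(S)\delta^2$. By Lemma \ref{lem:comp}, the true trajectory is within $\mathrm{poly}(S)\delta^2$ of $\tilde r$. This policy is causal and has width at most $1+\mathrm{poly}(S)\delta$. Multiply all half-widths by this last bound, and take $\delta$ to be a sufficiently small inverse polynomial. \boX

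\subsection{Local Feedback for Slowly Varying Extremes}

\begin{prop}[Two-Scenario Feedback for Gas]\label{prop:gas}
Under the Weymouth law, let $x$ and $y$ be positive Lipschitz trajectories for $\overline q$ and $\underline q$, of width less than $W$. Put
\[
\gamma(t)=\max_p\max\{0,\dot x_p/x_p,\dot y_p/y_p\},\qquad G=\int_0^T\gamma\,dt,
\]
and $W'=(1+Re^{2G})W$. If $\pi_p^\circ>W'w_p$ for all $p$, then $\W{loc}\le W'$.
\end{prop}

\pf Let $s(t)=W(\max_pw_p)\exp(2\int_0^t\gamma)$, and define $\overline r=\sqrt{x^2+s}$ and $\underline r=\sqrt{y^2-s}$. These profiles are positive and strictly ordered. They have width at most $W'$, and the same fluxes as $x$ and $y$. At each port,
\begin{align*}
\dot{\overline r}-\dot x&=\frac{s}{\overline r}\Big(\gamma-\frac{\dot x}{x+\overline r}\Big)\ge0,\\
\dot y-\dot{\underline r}&=\frac{s}{\underline r}\Big(\gamma-\frac{\dot y}{y+\underline r}\Big)\ge0 .
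\end{align*}
Under the law \eqref{eq:law}, $C\overline r$ is therefore a solution with injection at least $\overline q$, and $C\underline r$ is a solution with injection at most $\underline q$. They start above and below $m^0$. Lemma \ref{lem:comp} gives $\underline r\le r\le\overline r$ in every scenario. \boX

\section{Conclusions}\label{sec:conc}

For lumped networks with gradient laws and unrestricted compression ratios, two extreme scenarios yield a local feedback whose density bands are within a factor $1+R$ of the optimum. No smaller factor holds for monotone policies in general. For linear instances, the same number is the exact threshold for polynomial-time approximation of the optimum unless $\mathrm{P}=\mathrm{NP}$. In the worst case, then, no efficient method certifies more than two scenarios already do.

The lower bound also holds for the Weymouth law, but we have not determined whether the factor $e^{2G}$ in Proposition \ref{prop:gas} is needed. Our upper bounds do not cover limits on compression ratios or on power. The hard networks are highly meshed, so better guarantees may be possible for networks with few cycles.

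\end{document}
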